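\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Strotz's theorem for multiobjective costs:\\
the discount factors for which efficient arcs can stay efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discount factors for which a convex multiobjective problem of Hopf-Lax
type can be time consistent are determined. Among discounts that depend only on
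the delay, a single objective allows just the exponential one. Several
objectives allow exactly those whose rate is a non-increasing solution of a
logistic equation, including the hyperbolic discount. Two objectives are enough
for this whole family, and further objectives do not enlarge it. The least number of
objectives for which one non-affine arc can stay efficient is also computed,
for every discount that depends only on the delay.
\end{abstract}

\section{Introduction}

An agent who is in the state $x\in\RR^n$ at time $t$ faces the problem
\begin{equation}
\inf_{y\in A(t,x)}\left(\int_t^T d_t(s)L(\dot y(s))\,ds+d_t(T)g(y(T))\right),
\tag{$P$}
\end{equation}
where $A(t,x)$ is the set of arcs starting from $x$, $d_t(s)$ is a discount
factor, and the convex costs $L$ and $g$ take values in $\RR^m$, ordered by a
cone. She chooses an efficient arc, that is, one whose cost cannot be improved.
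At a later time $\tau$ she evaluates what is left of it with the discount
$d_\tau$, and she has a reason to abandon it if it has become dominated. We call the
problem \emph{time consistent} if this never happens, and we ask for which
discount factors this is possible.

For one objective the answer is classical. Strotz \cite{Strotz} showed that a
discount $d_t(s)=D(s-t)$ must be exponential. A general discount must be
\emph{multiplicative}, that is, $d_t(s)=d_t(\tau)d_\tau(s)$ for
$t\le\tau\le s$ (see \cite{Burness}, \cite{LH}, and \cite{Drouhin} for general
additive utilities). Particular payoff structures for which a hyperbolic
discount gives consistent preferences are pointed out in \cite{Dimitri}.

In \cite{RZ}, Rinc\'on-Zapatero obtained a Hopf-Lax formula for $(P)$ with
$m=1$. In \cite{Visetti}, Visetti treated vector costs, using the set
optimization approach that \cite{hv} had applied without discount. The Bellman
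principle of \cite{Visetti} contains an infimum over \emph{all} continuations
after time $\tau$. Our question comes from this formula: time consistency is
exactly what allows one to keep only the continuations that are efficient at
time $\tau$ (Theorem~\ref{thm:bellman}).

The requirement that efficient plans remain efficient was studied for portfolio
selection in \cite{CLWZ} and \cite{KR}. The weights that support a plan are
then allowed to change with time. This is the idea of a moving scalarization,
developed in \cite{KMZ}, \cite{FR} and \cite{IZ}; moving Pareto weights already occur
in \cite{LS}. In \cite{KR} and \cite{LS} each objective is recursive by
itself, which is not so in $(P)$. To our knowledge, the discounts that a moving
linear scalarization can compensate have not been determined before.

We give a necessary and sufficient condition, valid for all continuous
discounts, for the existence of a time consistent problem with non-constant $g$
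(Theorem~\ref{thm:main}). When it holds, \emph{every} problem becomes time
consistent after $n$ objectives are added, and in general $n$ are needed. For
$d_t(s)=D(s-t)$ with $D\not\equiv1$, the condition becomes
\begin{equation}\label{family}
D(u)=\left(1+\kappa\int_0^u e^{\lambda\sigma}\,d\sigma\right)^{-1},
\qquad \kappa>0,\quad \lambda\le\kappa
\end{equation}
(Theorem~\ref{thm:family}). The exponential discount is the boundary case
$\lambda=\kappa$, and $\lambda=0$ is the hyperbolic discount $1/(1+\kappa u)$,
the usual example of time inconsistency.

One can also ask only that a single non-affine arc stay efficient. This is
possible exactly when $1/D$ is an exponential polynomial with positive
derivative on $[0,T]$, and Theorem~\ref{thm:number} gives the least number of objectives.
For example, the discount $(1+\kappa u)^{-\alpha}$ of \cite{LP} needs $2$
objectives if $\alpha=1$ and $\alpha+1+\lfloor\kappa T\rfloor$ objectives if
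$\alpha=2,3,\dots$, while no finite number is enough for any other $\alpha>0$.

\section{Preliminaries}

We refer to \cite{survey} for set optimization. Throughout, $C\subset\RR^m$ is a
closed convex pointed cone with nonempty interior and
$C^+=\{\zeta\mid \zeta\cdot z\ge0\ \forall z\in C\}$ is its dual. We fix
$c_0\in\inte C$ and set
$$
B^+=\{\zeta\in C^+\mid\zeta\cdot c_0=1\}.
$$
This set is compact and convex, and it spans $\RR^m$. A vector $z$ lies in $C$
if and only if $\zeta\cdot z\ge0$ for all $\zeta\in B^+$.

Write $A\oplus B=\cl(A+B)$. The sets $A\subseteq\RR^m$ with $A=A\oplus C$,
ordered by $\supseteq$, form a complete lattice $\F(\RR^m,C)$, in which an
infimum is the closure of a union. For a map $f$ with values in this lattice,
a point $x$ is a \emph{minimizer} if $f(x')\supseteq f(x)$ implies
$f(x')=f(x)$. A set is an \emph{infimizer} if the infimum of $f$ over it equals
the infimum over the whole domain \cite{HL}.

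An \emph{exponential polynomial} is a solution $E:\RR\to\RR$ of a nontrivial
homogeneous linear differential equation with constant coefficients. It extends
to an entire function. Its derivatives of order $0,1,2,\dots$ span a
finite-dimensional translation invariant space $\V(E)$, whose dimension is the
\emph{order} of $E$. For every $a>0$, the translates $E(\cdot-t)$ with
$0\le t\le a$ span $\V(E)$. Indeed, a linear functional that vanishes on them
vanishes on all their derivatives with respect to $t$.

The next lemma is a local form of a classical fact about the Levi-Civita
functional equation (compare \cite{AK}).

\begin{lemma}\label{lem:LC}
Let $E:[0,T]\to\RR$ be continuous. Suppose that, for every $a\in(0,T)$, the
restrictions to $(a,T)$ of the functions $E(\cdot-t)$, $0\le t\le a$, span a
finite-dimensional space. Then $E$ is the restriction of an exponential
polynomial.
\end{lemma}

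\begin{proof}
The space is closed in the distributions on $(a,T)$, and it contains the backward
difference quotients of $E$ of each order, with small step. So it contains all
distributional derivatives of $E$. These are therefore linearly dependent, and
$E$ is an exponential polynomial on $(a,T)$. By analyticity this exponential
polynomial does not depend on $a$, and by continuity it equals $E$ on $[0,T]$.
\end{proof}

\section{Efficient arcs of the variational problem}

Let $L,g:\RR^n\to\RR^m$, and put $L_\zeta=\zeta\cdot L$ and
$g_\zeta=\zeta\cdot g$ for $\zeta\in\RR^m$. The following hypotheses are in force
in the whole paper.
\begin{itemize}
\item[(h1)] For $\zeta\in B^+$, $L_\zeta$ is of class $C^2$, its Hessian is
everywhere positive definite, and $L_\zeta(w)/|w|\to+\infty$ as $|w|\to\infty$.
\item[(h2)] For $\zeta\in B^+$, $g_\zeta$ is convex, globally Lipschitz and of
class $C^1$.
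\item[(h3)] The map $(t,s)\mapsto d_t(s)\in(0,1]$ is continuous on
$\{0\le t\le s\le T\}$, and $d_t(t)=1$.
\end{itemize}
A triple $(L,g,C)$ satisfying (h1) and (h2) is called a \emph{problem with $m$
objectives}. These are essentially the hypotheses of \cite[Section~6]{Visetti}.
Positive definiteness is what the differentiability of $(\nabla L_\zeta)^{-1}$
in \cite[Remark~3.1]{Visetti} requires.

For $t<T$, let $A(t,x)$ be the set of $y\in W^{1,1}([t,T],\RR^n)$ such that
$y(t)=x$ and $L(\dot y)$ is integrable. Put
$$
I_t(y)=\int_t^Td_t(s)L(\dot y(s))\,ds+d_t(T)g(y(T)),\qquad
I_{t,\zeta}=\zeta\cdot I_t,
$$
$$
J_t(y)=I_t(y)+C,\qquad U(t,x)=\inf_{y\in A(t,x)}J_t(y).
$$
The minimizers of $J_t$ on $A(t,x)$ are the \emph{efficient arcs}, and their set
is denoted by $M(t,x)$. This section describes $M(t,x)$ by standard convexity
arguments. The arcs that appear are those of the Hopf-Lax formulas in \cite{RZ}
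and \cite{Visetti}.

\begin{lemma}\label{lem:G}
For $\zeta\in B^+$, the map $\nabla L_\zeta$ has an inverse
$G_\zeta:\RR^n\to\RR^n$. The map $(\zeta,p)\mapsto G_\zeta(p)$ is locally
Lipschitz and $(\zeta,p)\mapsto\nabla G_\zeta(p)$ is continuous. For every $R$
there is $c\ge1$ such that
$$
c^{-1}|p-p'|\le|G_\zeta(p)-G_\zeta(p')|\le c|p-p'|
\qquad(\zeta\in B^+,\ |p|,|p'|\le R).
$$
\end{lemma}

\begin{proof}
By (h1), $L_\zeta(w)-p\cdot w$ has exactly one critical point $G_\zeta(p)$. By
the implicit function theorem, $G$ is locally the restriction of a $C^1$ function
of $(\zeta,p)$, and $\nabla G_\zeta(p)=[\nabla^2L_\zeta(G_\zeta(p))]^{-1}$. By
compactness, the eigenvalues of these symmetric matrices lie in some interval
$[c^{-1},c]$ for $\zeta\in B^+$ and $|p|\le R$. Integration along the segment from $p'$
to $p$ gives the estimate.
\end{proof}

The discount will enter only through the function
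$$
k_t(s)=\frac{d_t(T)}{d_t(s)}-1,\qquad t\le s\le T.
$$
Note that $k_t(T)=0$, and that $d$ is multiplicative if and only if $k_t=k_\tau$
on $[\tau,T]$ for all $t\le\tau<T$.

\begin{lemma}\label{lem:scalar}
For $\zeta\in B^+$, the functional $I_{t,\zeta}$ has a unique minimizer
$Y_{t,x,\zeta}$ in $A(t,x)$. It is the only $C^1$ arc with $y(t)=x$ and
\begin{equation}\label{EL}
\nabla L_\zeta(\dot y(s))=-(1+k_t(s))\,\nabla g_\zeta(y(T)),\qquad s\in[t,T].
\end{equation}
Minimizing sequences converge uniformly to it, and
$(x,\zeta)\mapsto Y_{t,x,\zeta}$ is continuous with values in $C^1([t,T],\RR^n)$.
\end{lemma}

\begin{proof}
The map
$z\mapsto x+\int_t^TG_\zeta\big(-(1+k_t(s))\nabla g_\zeta(z)\big)\,ds$
is continuous and bounded. By Brouwer's theorem it has a fixed point, so
\eqref{EL} has a solution $Y$ with $Y(t)=x$. For any such $Y$ and any
$y\in A(t,x)$, the convexity of $g_\zeta$ and \eqref{EL} give
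\begin{align*}
I_{t,\zeta}(y)-I_{t,\zeta}(Y)
&\ge\int_t^Td_t(s)\left[L_\zeta(\dot y)-L_\zeta(\dot Y)
 -\nabla L_\zeta(\dot Y)\cdot(\dot y-\dot Y)\right]ds\\
&\ge c'\int_t^T\min\{|\dot y-\dot Y|,|\dot y-\dot Y|^2\}\,ds,
\end{align*}
with $c'>0$ independent of $y$. The second inequality follows from Taylor's
formula where $|\dot y-\dot Y|\le1$, and from convexity elsewhere. Hence $Y$ is
the unique minimizer, and the derivatives of a minimizing sequence converge to
$\dot Y$ in $L^1$.

Let $(x_j,\zeta_j)\to(x,\zeta)$. The points $Y_{t,x_j,\zeta_j}(T)$ are bounded,
because $\nabla g$ is bounded. Along any subsequence on which they converge, the
arcs converge in $C^1$ to a solution of \eqref{EL} starting from $x$, which must be
$Y_{t,x,\zeta}$.
\end{proof}

\begin{proposition}\label{prop:eff}
We have $M(t,x)=\{Y_{t,x,\zeta}\mid\zeta\in B^+\}$, and this set is an infimizer
of $J_t$.
\end{proposition}

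\begin{proof}
Write $Y_\zeta=Y_{t,x,\zeta}$. If $J_t(y)\supseteq J_t(Y_\zeta)$, then
$I_{t,\zeta}(y)\le I_{t,\zeta}(Y_\zeta)$ and so $y=Y_\zeta$. In particular
$Y_\zeta$ is efficient.

Now fix $y\in A(t,x)$, and put $b(\zeta)=I_t(y)-I_t(Y_\zeta)$ and
$\psi(\zeta)=\zeta\cdot b(\zeta)$. These maps are continuous, $\psi\ge0$, and
$\zeta\cdot b(\xi)\le\psi(\zeta)$ for all $\zeta,\xi\in B^+$. Let $\zeta_0$
minimize $\psi$ on $B^+$. For $\xi\in B^+$, $0<\epsilon<1$ and
$\zeta_\epsilon=(1-\epsilon)\zeta_0+\epsilon\xi$ we get
$$
\psi(\zeta_0)\le\psi(\zeta_\epsilon)
\le(1-\epsilon)\psi(\zeta_0)+\epsilon\,\xi\cdot b(\zeta_\epsilon).
$$
Thus $\xi\cdot b(\zeta_\epsilon)\ge0$, and in the limit $\xi\cdot b(\zeta_0)\ge0$.
So $b(\zeta_0)\in C$, that is, $J_t(y)\subseteq J_t(Y_{\zeta_0})$. This shows that
the arcs $Y_\zeta$ form an infimizer. If $y$ is efficient, the inclusion is an
equality, and then $y=Y_{\zeta_0}$.
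\end{proof}

\section{Time consistency and Bellman's principle}

The next definition is the counterpart for $(P)$ of time consistency with
respect to minimizers in \cite{KR}.

\begin{definition}
An arc $y\in A(t,x)$ is \emph{consistent} if $y|_{[\tau,T]}\in M(\tau,y(\tau))$
for every $\tau\in[t,T)$. The problem is \emph{time consistent} if, for all
$t<T$ and $x$, every arc in $M(t,x)$ is consistent.
\end{definition}

By \eqref{EL}, a problem is time consistent if $d$ is multiplicative. The same is
true if $g$ is constant, since the efficient arcs are then straight lines that
do not depend on the discount.

With the notation of \cite{Visetti}, let
$$
W(t,\tau,\eta)=\int_\tau^T(d_t(s)-d_\tau(s))L(\dot\eta(s))\,ds
+(d_t(T)-d_\tau(T))g(\eta(T)).
$$
By \cite[Theorem~4.1]{Visetti}, equation \eqref{Bell} below always holds with
$A(\tau,y(\tau))$ in place of $M(\tau,y(\tau))$.

\begin{theorem}\label{thm:bellman}
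A problem is time consistent if and only if, for all $0\le t<\tau<T$ and
$x\in\RR^n$,
\begin{equation}\label{Bell}
U(t,x)=\inf_{y\in A(t,x)}\left[\int_t^\tau d_t(s)L(\dot y(s))\,ds+
\inf_{\eta\in M(\tau,y(\tau))}\big[W(t,\tau,\eta)+J_\tau(\eta)\big]\right].
\end{equation}
\end{theorem}

\begin{proof}
Joining $y|_{[t,\tau]}$ and $\eta$, we see that the right-hand side is the
infimum of $J_t$ over
$$
A'=\{y\in A(t,x)\mid y|_{[\tau,T]}\in M(\tau,y(\tau))\}.
$$
If the problem is time consistent, $A'$ contains the infimizer $M(t,x)$, so
\eqref{Bell} holds.

Conversely, assume \eqref{Bell} and let $Y=Y_{t,x,\zeta}$. There are $y_j\in A'$
and $c_j\in C$ with $I_t(y_j)+c_j\to I_t(Y)$. Then $(y_j)$ is a minimizing
sequence for $I_{t,\zeta}$, and it converges uniformly to $Y$. On $[\tau,T]$ we have
$y_j=Y_{\tau,y_j(\tau),\xi_j}$, and we may suppose that $\xi_j\to\xi\in B^+$. By
Lemma~\ref{lem:scalar}, $Y|_{[\tau,T]}=Y_{\tau,Y(\tau),\xi}$, which is efficient.
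\end{proof}

\section{The admissible discount factors}

The condition that replaces multiplicativity is the following.
\begin{itemize}
\item[(D)] For all $0\le t\le\tau<T$ there is $\mu\in[0,1]$ such that
$k_t=\mu k_\tau$ on $[\tau,T]$.
\end{itemize}
Its necessity is proved in three lemmas. In them the problem is assumed to be time
consistent, and we look at all the efficient arcs that end at a fixed point
$z\in\RR^n$. For $\zeta\in B^+$ put
$$
q(\zeta)=-\nabla g_\zeta(z),\qquad
V(\zeta,\theta)=G_\zeta\big((1+\theta)q(\zeta)\big),\qquad
v(\zeta)=\frac{\partial V}{\partial\theta}(\zeta,0).
$$
These maps are continuous, and $q$ is the restriction of a linear map. Let
$\Theta$ be a compact interval containing all values $k_t(s)$ in its interior.
By Lemma~\ref{lem:G} there is $c\ge1$ such that, for $\zeta\in B^+$ and
$\theta,\theta'\in\Theta$,
\begin{equation}\label{bilip}
c^{-1}|q(\zeta)|\,|\theta-\theta'|\le|V(\zeta,\theta)-V(\zeta,\theta')|
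\le c\,|q(\zeta)|\,|\theta-\theta'|.
\end{equation}
In particular $c^{-1}|q|\le|v|\le c|q|$. Since $\nabla G_\zeta(p)$ is uniformly
continuous on compact sets, we also have, uniformly in $\zeta\in B^+$ and
$\theta\in\Theta$,
\begin{equation}\label{taylor}
V(\zeta,\theta)-V(\zeta,0)=\theta v(\zeta)+o(|q(\zeta)|)
\qquad\text{as }q(\zeta)\to0.
\end{equation}

\begin{lemma}\label{lem:succ}
Let $t\le\tau<T$. For every $\zeta\in B^+$ there is $\zeta'\in B^+$ such that
\begin{equation}\label{succ}
V(\zeta,k_t(s))=V(\zeta',k_\tau(s)),\qquad s\in[\tau,T].
\end{equation}
In particular $V(\zeta',0)=V(\zeta,0)$. Moreover:
\begin{itemize}
\item[(i)] if $q\not\equiv0$, $s\in[\tau,T]$ and $k_t(s)\ne0$, then $k_\tau(s)\ne0$;
\item[(ii)] if $k_\tau\not\equiv0$ and $k_t=\mu k_\tau$ on $[\tau,T]$ for some
$\mu\in\RR$, then $v(\zeta')=\mu v(\zeta)$.
\end{itemize}
\end{lemma}

\begin{proof}
The arc with $y(T)=z$ and $\dot y(s)=V(\zeta,k_t(s))$ solves \eqref{EL}, so it
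belongs to $M(t,y(t))$. Its restriction to $[\tau,T]$ is efficient and ends at
$z$. This gives \eqref{succ}, and $s=T$ gives $V(\zeta',0)=V(\zeta,0)$.

For (i), choose $\zeta$ with $q(\zeta)\ne0$. By \eqref{bilip},
$V(\zeta,k_t(s))\ne V(\zeta,0)$, and hence $V(\zeta',k_\tau(s))\ne V(\zeta',0)$. In
case (ii), $V(\zeta,\mu\theta)=V(\zeta',\theta)$ on the interval
$k_\tau([\tau,T])$, which contains $0$ and has positive length. It remains to
differentiate at $\theta=0$.
\end{proof}

There are now two cases, according to whether $q$ has a zero. If it has none, we
iterate the passage from $\zeta$ to $\zeta'$.

\begin{lemma}\label{lem:nozero}
If $q$ has no zero on $B^+$, then $d$ is multiplicative.
\end{lemma}

\begin{proof}
By \eqref{bilip} and compactness, the maps $V(\zeta,\cdot)$ are bi-Lipschitz on
$\Theta$ with a common constant $c_1$. Fix $t\le\tau<T$ and $s,s'\in[\tau,T]$. By
\eqref{succ}, for every $t'\in[t,\tau]$,
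$$
k_{t'}(s)=k_{t'}(s')\iff k_\tau(s)=k_\tau(s').
$$
By continuity in $t'$, the numbers $k_t(s)-k_t(s')$ and $k_\tau(s)-k_\tau(s')$ have the
same sign. Therefore $k_\tau=\Phi\circ k_t$ on $[\tau,T]$, where $\Phi$ is a
strictly increasing bijection from the interval $k_t([\tau,T])$ onto the interval
$k_\tau([\tau,T])$, and $\Phi(0)=0$.

Take any $\zeta_0\in B^+$ and set $\zeta_{j+1}=\zeta_j'$. Then
$V(\zeta_0,\theta)=V(\zeta_j,\Phi^j(\theta))$ wherever the iterate $\Phi^j$ is
defined. Hence all iterates of $\Phi$ and of $\Phi^{-1}$ are bi-Lipschitz on their
domains, with constant $c_1^2$.

Suppose that $\Phi$ is not the identity. Then there are
$\Psi\in\{\Phi,\Phi^{-1}\}$ and $a\ne0$ such that $\Psi(a)$ lies strictly between
$0$ and $a$. The map $\Psi$ sends the segment with endpoints $0$ and $a$ into
itself, so the sequence $\Psi^j(a)$ is defined, monotone and convergent. This
contradicts
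$$
|\Psi^{j+1}(a)-\Psi^j(a)|\ge c_1^{-2}|\Psi(a)-a|>0.
$$
So $k_t=k_\tau$ on $[\tau,T]$.
\end{proof}

If $q$ has a zero, the efficient arcs with nearby weights are almost straight,
and \eqref{succ} can be linearized.

\begin{lemma}\label{lem:zero}
If $q$ has a zero on $B^+$ and $q\not\equiv0$, then {\rm(D)} holds.
\end{lemma}

\begin{proof}
Fix $t\le\tau<T$. If $k_t$ vanishes on $[\tau,T]$, take $\mu=0$. Otherwise let
$s_0\in[\tau,T]$ satisfy $k_t(s_0)\ne0$. Then $k_\tau(s_0)\ne0$ by
Lemma~\ref{lem:succ}(i).

On a segment of $B^+$ joining a zero of $q$ to a point where $q\ne0$, choose
$\zeta_j$ with $0\ne q(\zeta_j)\to0$. For $s\in[\tau,T]$ we have
\begin{equation}\label{diff}
V(\zeta_j,k_t(s))-V(\zeta_j,0)=V(\zeta_j',k_\tau(s))-V(\zeta_j',0).
\end{equation}
Taking $s=s_0$ and using \eqref{bilip}, we find
$$
|q(\zeta_j')|\le c^2\,\frac{|k_t(s_0)|}{|k_\tau(s_0)|}\,|q(\zeta_j)|.
$$
So $q(\zeta_j')\to0$ and, along a subsequence,
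$v(\zeta_j)/|q(\zeta_j)|\to e\ne0$ and $v(\zeta_j')/|q(\zeta_j)|\to e'$. Divide
\eqref{diff} by $|q(\zeta_j)|$ and apply \eqref{taylor} to both sides. In the
limit $k_t(s)e=k_\tau(s)e'$. Hence $k_t=\mu k_\tau$ on $[\tau,T]$, with
$\mu=e\cdot e'/|e|^2$.

Let $\zeta$ maximize $|v|$ on $B^+$. Then $v(\zeta)\ne0$, and
Lemma~\ref{lem:succ}(ii) gives $|\mu|\,|v(\zeta)|=|v(\zeta')|\le|v(\zeta)|$. So
$|\mu|\le1$. Finally, $k_{t'}(s_0)\ne0$ for every $t'\in[t,\tau]$, by
Lemma~\ref{lem:succ}(i) applied to the pair $(t,t')$. By continuity $k_t(s_0)$ and
$k_\tau(s_0)$ have the same sign, and so $\mu>0$.
\end{proof}

We call a problem $(\hat L,\hat g,\hat C)$ an \emph{extension} of $(L,g,C)$ if every pair
$(L_\zeta,g_\zeta)$ with $\zeta\in C^+\setminus\{0\}$ equals
$(\hat L_\xi,\hat g_\xi)$ for some $\xi\in\hat C^+\setminus\{0\}$. By
Proposition~\ref{prop:eff}, efficient arcs remain efficient in an extension. We
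can now prove the main result.

\begin{theorem}\label{thm:main}
For a discount satisfying {\rm(h3)}, the following are equivalent.
\begin{itemize}
\item[(i)] Some problem with non-constant $g$ is time consistent.
\item[(ii)] Condition {\rm(D)} holds.
\item[(iii)] For all $n$ and $m$, every problem on $\RR^n$ with $m$ objectives has
a time consistent extension with $m+n$ objectives.
\end{itemize}
In {\rm(iii)}, one extension serves for all horizons and all discounts that
satisfy {\rm(D)}.
\end{theorem}

\begin{proof}
Assume (i) and choose $z$ with $\nabla g(z)\ne0$. Since $B^+$ spans $\RR^m$, we have
$q\not\equiv0$. Then (ii) follows from Lemma~\ref{lem:nozero}, with $\mu=1$, or from
Lemma~\ref{lem:zero}. Also (iii) implies (i), because an extension of a problem
with non-constant terminal cost has non-constant terminal cost.

Assume (ii). By (h2) there is a compact convex set $K\subset\RR^n$, with nonempty
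interior, that contains $\nabla g_\zeta(x)$ for all $\zeta\in B^+$ and $x\in\RR^n$.
The cone generated by $B^+\times K$ in $\RR^{m+n}$ is closed, convex and pointed,
and it has nonempty interior. Let $\hat C$ be its dual. Then
$(c_0,0)\in\inte\hat C$, and the corresponding base of $\hat C^+$ is $B^+\times K$.
Define
$$
\hat L(w)=(L(w),w),\qquad\hat g(x)=(g(x),-x).
$$
For $(\zeta,\pi)\in B^+\times K$ the scalarizations are $L_\zeta(w)+\pi\cdot w$ and
$g_\zeta(x)-\pi\cdot x$, so (h1) and (h2) hold. We choose $K$ so that it also
contains $0$, which makes the new problem an extension.

For this problem, equation \eqref{EL} reads
$$
\nabla L_\zeta(\dot y(s))+\nabla g_\zeta(y(T))
=k_t(s)\big(\pi-\nabla g_\zeta(y(T))\big).
$$
Let $y$ solve it, let $\tau\in[t,T)$, take $\mu$ from (D), and put
$$
\pi'=\mu\pi+(1-\mu)\nabla g_\zeta(y(T))\in K.
$$
On $[\tau,T]$ the right-hand side equals $k_\tau(s)(\pi'-\nabla g_\zeta(y(T)))$.
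Thus $y|_{[\tau,T]}$ solves the equation for time $\tau$ and weight
$(\zeta,\pi')$, and it is efficient.
\end{proof}

The added term is the discounted cost of buying each increment of the state at the
price $\pi$ and selling the whole stock at that price at time $T$. Without
discount it would not depend on the arc. For $m=1$ we can take $K$ to be a
simplex, with vertices $\pi_0,\dots,\pi_n$. The extension then consists of the
$n+1$ objectives $(L(w)+\pi_i\cdot w,\ g(x)-\pi_i\cdot x)$ with the componentwise
order.

\begin{example}\label{ex:two}
Let $n=1$, $C=\RR^2_+$ and
$$
L(w)=\left(\tfrac12w^2,\ \tfrac12w^2+w\right),\qquad g(x)=(0,\,-x).
$$
The efficient arc with weights $(1-\pi,\pi)$, $0\le\pi\le1$, has velocity
$\pi k_t(s)$. So the problem is time consistent whenever (D) holds. For
$d_t(s)=1/(1+\kappa(s-t))$ the velocity is
$$
\dot y(s)=-\frac{\pi\kappa\,(T-s)}{1+\kappa(T-t)}.
$$
At time $\tau$ the same arc is optimal for the weight
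$\pi'=\pi\,\frac{1+\kappa(T-\tau)}{1+\kappa(T-t)}\in[0,1]$.
\end{example}

Such examples require that no terminal state be strictly worse than another one.
Otherwise the conclusion of the scalar theory is recovered.

\begin{corollary}\label{cor:strotz}
Suppose that $g(z)-g(z')\in\inte C$ for some $z,z'\in\RR^n$, as happens when $m=1$
and $g$ is not constant. Then the problem is time consistent if and only if $d$ is
multiplicative.
\end{corollary}

\begin{proof}
The point $z$ minimizes none of the convex functions $g_\zeta$, $\zeta\in B^+$. So
$q$ has no zero, and Lemma~\ref{lem:nozero} gives necessity. Sufficiency follows
from \eqref{EL}.
\end{proof}

The number of objectives added in Theorem~\ref{thm:main} cannot be lowered in
general.

\begin{proposition}
Suppose that $d$ is not multiplicative. Let $(\ell,\gamma,\RR_+)$ be a problem with one
objective such that $\nabla\gamma(\RR^n)$ has nonempty interior. Then each of its time
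consistent extensions has at least $n+1$ objectives.
\end{proposition}

\begin{proof}
Let $(L,g,C)$ be such an extension, with $m$ objectives. By
Theorem~\ref{thm:main}, (D) holds. As $d$ is not multiplicative, there are
$t<\tau<T$ with $k_\tau\not\equiv0$ and $k_t=\mu k_\tau$ on $[\tau,T]$, where $0\le\mu<1$.

Let $\zeta_0\in B^+$ be such that $(L_{\zeta_0},g_{\zeta_0})$ is a positive multiple
of $(\ell,\gamma)$. Fix $z$ and set $\zeta_{j+1}=\zeta_j'$. By
Lemma~\ref{lem:succ}, $V(\zeta_j,0)=V(\zeta_0,0)$ and
$v(\zeta_j)=\mu^jv(\zeta_0)\to0$. A cluster point $\zeta_*$ of $(\zeta_j)$
therefore satisfies $q(\zeta_*)=0$ and
$$
(\nabla\ell)^{-1}(-\nabla\gamma(z))=V(\zeta_0,0)=V(\zeta_*,0)=G_{\zeta_*}(0).
$$
As $z$ varies, the left-hand side covers a nonempty open subset of $\RR^n$. The map
$\zeta\mapsto G_\zeta(0)$ is Lipschitz and $B^+$ has dimension $m-1$. Hence
$m-1\ge n$.
\end{proof}

\section{Stationary discounts and the number of objectives}

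From now on we add the hypothesis
\begin{itemize}
\item[(h4)] $d_t(s)=D(s-t)$ with $D\not\equiv1$,
\end{itemize}
and we write $E=1/D$. Thus $E$ is continuous on $[0,T]$ and $E\ge E(0)=1$.

Since $k_0$ is not constant, an affine arc solves \eqref{EL} on $[0,T]$ only if
$\nabla g_\zeta(y(T))=0$ and $\nabla L_\zeta(\dot y)=0$. Such an arc is consistent
for every discount. In contrast, one consistent arc that is not affine already
restricts $E$.

\begin{lemma}\label{lem:one}
Let $y\in A(0,x)$ be consistent and not affine. Then:
\begin{itemize}
\item[(i)] for each $t\in[0,T)$ there are $\zeta_t\in B^+$ and
$p_t\in\RR^n\setminus\{0\}$, with $\sup_t|p_t|<\infty$, such that
\begin{equation}\label{ELt}
\nabla L_{\zeta_t}(\dot y(s))=E(s-t)\,p_t,\qquad s\in[t,T];
\end{equation}
\item[(ii)] $E$ is the restriction of an exponential polynomial;
\item[(iii)] $y$ is of class $C^2$, and $\ddot y\ne0$ and $E'>0$ everywhere on $[0,T]$.
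\end{itemize}
\end{lemma}

\begin{proof}
(i) Equation \eqref{EL} gives \eqref{ELt}, and $p_t=\nabla L_{\zeta_t}(\dot y(t))$ is
bounded. Let $t_*$ be the least number in $[0,T]$ such that $\dot y$ is constant on
$[t_*,T]$. Then $t_*>0$, and $p_t\ne0$ for $t<t_*$ because $\nabla L_{\zeta_t}$ is
injective. If $t_*<T$, then by \eqref{ELt} $E$ is constant on each interval
$(t_*-t,T-t)$ with $0\le t<t_*$. These intervals cover $(0,T)$, which contradicts
(h4). So $t_*=T$.

(ii) Let $0<a<T$ and $t_0,\dots,t_m\in[0,a]$. Choose $e\in\RR^n$ with
$e\cdot p_{t_i}\ne0$ for all $i$. By \eqref{ELt}, the restrictions of the functions
$E(\cdot-t_i)$ to $[a,T]$ belong to
\begin{equation}\label{S}
S(a,e)=\left\{\,e\cdot\nabla L_\zeta(\dot y(\cdot))\big|_{[a,T]}
\ \middle|\ \zeta\in\RR^m\right\}.
\end{equation}
This is a vector space of dimension at most $m$, so these $m+1$ functions are
linearly dependent. Hence Lemma~\ref{lem:LC} applies.

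(iii) The function $\dot y=G_{\zeta_0}(E\,p_0)$ is now of class $C^1$, and
$$
\nabla^2L_{\zeta_t}(\dot y(s))\,\ddot y(s)=E'(s-t)\,p_t,\qquad s\in[t,T].
$$
So $\ddot y(s)=0$ if and only if $E'(s-t)=0$. Suppose that $E'(u)=0$ for some
$u\in[0,T]$, and choose $t\in[0,T)$ with $s=t+u\in(0,T]$. Then $\ddot y(s)=0$, and
hence $E'(s-t')=0$ for all $t'\in[0,s)$. By analyticity $E$ is constant, against
(h4). Therefore $E'$ and $\ddot y$ have no zeros on $[0,T]$. The sign of $E'$ is positive
because $E\ge E(0)$.
\end{proof}

This regularity allows us to solve condition (D).

\begin{theorem}\label{thm:family}
Under {\rm(h4)}, a time consistent problem with non-constant $g$ exists if and only
if $D$ has the form \eqref{family}. Two objectives with the componentwise order are then
enough, and one objective is enough if and only if $\lambda=\kappa$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, for the first statement we must show that (D) is equivalent to \eqref{family}.
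Assume (D). In Example~\ref{ex:two}, an arc with velocity $k_0$ is consistent and
not affine. By Lemma~\ref{lem:one}, $E$ is smooth and $E'>0$ on $[0,T]$.
Differentiating the identity $k_0=\mu k_\tau$ with respect to $s$ gives
$$
\frac{E'(s)}{E(T)}=\mu\,\frac{E'(s-\tau)}{E(T-\tau)},\qquad s\in[\tau,T].
$$
The logarithmic derivative at $s=\tau$ yields $(E''/E')(\tau)=(E''/E')(0)$ for every
$\tau<T$. So $E'(u)=\kappa e^{\lambda u}$, with $\kappa>0$ and $\lambda\in\RR$.

Now let $E$ be any function with this derivative and with $E(0)=1$, and let
$\rho=E'/E$ be the discount rate. Then
$$
k_t(s)=\frac{E(s-t)-E(T-t)}{E(T-t)}
=-\rho(T-t)\int_s^Te^{\lambda(\sigma-T)}\,d\sigma .
$$
Hence (D) holds if and only if $\rho$ is non-increasing. Since
$E'-\lambda E=\kappa-\lambda$, we have $(1/\rho)'=(\kappa-\lambda)/E'$, so this
means $\lambda\le\kappa$. The second statement follows from Example~\ref{ex:two}
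and Corollary~\ref{cor:strotz}, because $d$ is multiplicative exactly when $\rho$
is constant.
\end{proof}

The rates of the discounts \eqref{family} are exactly the positive non-increasing
solutions of the logistic equation $\rho'=\rho(\lambda-\rho)$.

We return to the consistency of a single arc. Let $m(D,T)$ be the least $m$ such
that some problem with $m$ objectives, in any state dimension and with any cone,
has a consistent arc on $[0,T]$ that is not affine. If there is none, let
$m(D,T)=\infty$. This number turns out to depend on the analytic continuation of
$E$ to negative delays, which we still denote by $E$.

\begin{theorem}\label{thm:number}
Under {\rm(h4)}, $m(D,T)$ is finite if and only if $E$ is an exponential polynomial
with $E'>0$ on $[0,T]$. In this case let $r$ be the order of $E$, and let
$$
\delta=\inf\{u>0\mid E'(-u)=0\}\in(0,\infty].
$$
Then, with the convention $T/\infty=0$,
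$$
m(D,T)=r+\left\lfloor\frac T\delta\right\rfloor .
$$
\end{theorem}

\begin{proof}
The condition on $E$ is necessary by Lemma~\ref{lem:one}. Assume that it holds, and
put $N=\lfloor T/\delta\rfloor$.

\emph{Lower bound.} Let $y$, $\zeta_t$ and $p_t$ be as in Lemma~\ref{lem:one}, for
a problem with $m$ objectives. Suppose first that $N\ge1$. By (h1),
Lemma~\ref{lem:one}(iii) and compactness, there is $\epsilon>0$ such that
$$
|\nabla^2L_\zeta(\dot y(s))\,\ddot y(s)|\ge\epsilon\qquad(\zeta\in B^+,\ s\in[0,T]).
$$
Since $E'(-\delta)=0$, we can choose $h\in(0,\delta)$ with
$|E'(-h)|\sup_t|p_t|<\epsilon$. Then $Nh<T$. For $j=1,\dots,N$ define
$$
R_j(s)=\nabla L_{\zeta_{jh}}(\dot y(s))-E(s-jh)\,p_{jh},\qquad s\in[0,T].
$$
By \eqref{ELt}, $R_j$ vanishes on $[jh,T]$. By the choice of $h$, its derivative
at $(j-1)h$ is not zero. So there is $s_j\in((j-1)h,jh)$ with $R_j(s_j)\ne0$. Put
$a=s_1$. If $N=0$, there are no functions $R_j$, and we put $a=T/2$.

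Choose $t_1,\dots,t_r\in[0,a]$ such that the translates $E(\cdot-t_i)$ form a basis
of $\V(E)$. Choose $e\in\RR^n$ orthogonal to none of the vectors $p_{t_i}$ and
$R_j(s_j)$. The space $S(a,e)$ in \eqref{S} contains the restrictions of the
$E(\cdot-t_i)$. It therefore contains those of all translates of $E$, and hence
those of the functions $e\cdot R_j$.

We claim that the $r+N$ functions $E(\cdot-t_i)$ and $e\cdot R_j$ are linearly
independent on $[a,T]$. In a vanishing linear combination, all the $R_j$ are zero
near $T$, so the coefficients of the $E(\cdot-t_i)$ vanish by analyticity. Since
$R_j(s_i)=0$ for $j<i$, evaluation at $s_N,s_{N-1},\dots,s_1$ shows in turn that the other
coefficients vanish. Thus $m\ge\dim S(a,e)\ge r+N$.

\emph{Upper bound.} Now let $h=T/(N+1)$, so that $h<\delta$, and fix
$\epsilon\in(0,\delta-h)$. Choose $\Lambda$ with
$2\epsilon\Lambda>\max_{[-T,T]}|E'|$. For $j=0,\dots,N$ and $t\in[jh,(j+1)h]$ define
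$f_{j,t}\in C^1([0,T])$ by
$$
f_{j,t}(s)=E(s-t)-\Lambda\,\big(\max\{jh-s,0\}\big)^2 .
$$
Then $f_{j,t}'>0$ on $[0,T]$. Indeed, if $s\ge jh-\epsilon$, then
$s-t\in(-\delta,T]$, where $E'>0$, and the second term is non-decreasing. If
$s<jh-\epsilon$, the derivative of the second term exceeds $2\epsilon\Lambda$.

Let $F$ be the compact set of all the $f_{j,t}$, and let $X$ be its linear span. The
second term is zero for $j=0$, so $m:=\dim X\le r+N$. Identify $X$ with $\RR^m$.
The functional $f\mapsto f'(0)$ is positive on $F$. Hence the convex cone generated
by $F$ is closed and pointed, and it has nonempty interior in $X$. We take it as
$C^+$, and its dual as $C$.

For $f\in X$, let $\bar f$ be the $C^1$ extension of $f$ to $\RR$ that is affine on
each side of $[0,T]$. Take $n=1$ and define $L$ and $g$ through their
scalarizations
$$
L_f(w)=\int_0^w\bar f(\sigma)\,d\sigma,\qquad g_f(x)=-f(T)\,x,
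$$
which are linear in $f$. For $f\in C^+\setminus\{0\}$ we have
$L_f''\ge\min_{[0,T]}f'>0$, so (h1) and (h2) hold.

Consider the arc $y(s)=s^2/2$. Given $t\in[0,T)$, choose $j$ with
$t\in[jh,(j+1)h]$ and let $f=f_{j,t}$. For $s\in[t,T]$,
$$
L_f'(\dot y(s))=f(s)=E(s-t)=(1+k_t(s))E(T-t)=-(1+k_t(s))\,g_f'(y(T)).
$$
After normalizing $f$, this is \eqref{EL}. So $y$ is consistent, and
$m(D,T)\le r+N$.
\end{proof}

\begin{example}
Let $D(u)=(1+\kappa u)^{-\alpha}$ with $\kappa,\alpha>0$. If $\alpha$ is not an
integer, $E$ is not entire. If $\alpha$ is an integer, then $r=\alpha+1$, with
$\delta=\infty$ for $\alpha=1$ and $\delta=1/\kappa$ for $\alpha\ge2$. Hence
$$
m(D,T)=\begin{cases}
2&\text{if }\alpha=1,\\
\alpha+1+\lfloor\kappa T\rfloor&\text{if }\alpha=2,3,\dots,\\
\infty&\text{otherwise.}
\end{cases}
$$
A mixture $D(u)=\beta e^{-au}+(1-\beta)e^{-bu}$, with $0<\beta<1$ and $0\le a<b$, has
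complex zeros. Its reciprocal is not entire, so $m(D,T)=\infty$ for every $T$.
\end{example}

\begin{remark}\label{rem:pareto}
The criterion for finiteness is unchanged if only the componentwise order is
allowed. The convex hull of $F$ is a compact subset of the open convex set
$\{f\in X\mid f'>0\text{ on }[0,T]\}$, so it lies in a polytope contained in that
set. Take as objectives the pairs $(L_f,g_f)$, where $f$ runs over the vertices of
this polytope. Every $f_{j,t}$ still gives a scalarization, and $y$ is still
consistent.
\end{remark}

\section{Conclusions}

With several objectives, a change of weights can compensate for the change of
discount as time passes. For problem $(P)$ the extent of this effect is given by
condition (D). Among stationary discounts it adds one parameter to Strotz's
exponential family, and two objectives already realize all of it. Further
objectives help only to keep individual arcs efficient, and only when the
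reciprocal of the discount is an exponential polynomial.

Two questions are left open. The first is the least number of objectives in
Remark~\ref{rem:pareto}, where the order must be componentwise. The second is
the classification for Lagrangians that also depend on the state, for which the
first integral \eqref{EL} is not available.

\end{document}
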